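\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{{\widehat{\theta}}}
\newcommand{\sth}{{\theta^\star}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\interior}{int}

\title{\textbf{Adaptive Safety from Near Misses under Small Random Disturbances}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
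Adaptive Control Barrier Functions give a sufficient condition for the safety of a system with unknown parameters. They leave open how much safety must be lost by not knowing the model. We study this question for a measured state under small random disturbances of known law, consisting of Brownian motion and impulses. We construct one controller for all $C^1$ control-affine plants with bounded inputs that have a known equilibrium with stabilizable linearization. It is given no model, regressor, uncertainty bound or barrier function. If the impulse sizes have a rapidly varying tail then, with probability tending to one in the small-noise limit, it stays safe as long as a known-model controller does, up to any prescribed noise-dependent horizon. The known-model controller is subject to two requirements. It must tolerate some fixed model error, and it must operate in a set from which the undisturbed plant can be returned to equilibrium by inputs that are Lipschitz in the initial state. For linear plants with convex constraints, any fixed clearance from the unsafe set can replace the second requirement. Among impulse laws with finite mean, rapid variation is also necessary.
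\end{abstract}

\section{Introduction}

A well-designed system rarely comes close to violating its constraints. Its safety therefore depends on the dynamics at states that it has seldom visited, and that its inputs may be unable to reach. These are the states where a model is least likely to be right.

Control Barrier Functions (CBFs) \cite{ames} certify safety when the model is known. Taylor and Ames \cite{taylor} introduced adaptive CBFs (aCBFs) for the dynamics $\dot x=f(x)+F(x)\sth+g(x)u$ with a bounded initial parameter error. Later work reduced conservatism \cite{lopez1}, addressed unmatched parameters \cite{lopez2}, and combined estimation with backup controllers \cite{das}. These are sufficient conditions that require a known regressor and a known parameter bound. Safe exploration methods \cite{koller,prajapat,as,wendl} allow nonparametric models, given a kernel, a norm bound and an initial safe policy. Prajapat et al.\ \cite{prajapat} prove near-optimality without resets under bounded noise, relative to policies that return to a safe set for every noise realization. The methods of \cite{as,wendl} allow Gaussian noise, but use resets and constrain an expected cost in each episode.

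We ask whether a controller that does not know the plant can remain safe \emph{for as long as} one that does. Under Brownian noise of amplitude $\eps$, a good known-model controller survives for a time exponential in $\eps^{-2}$ \cite{fw}. The adaptive controller must match this on a single trajectory, without resets.

The difficulty is that large disturbances do occur over such times, and they carry the state into regions where the dynamics are unknown. A worst-case analysis cannot succeed, because one well-timed disturbance can defeat every adaptive controller (Section~\ref{sec:cex}). Random disturbances with light tails are more helpful. They produce near misses before they produce an accident, and the disturbance that \emph{follows} a near miss is an ordinary one. A way home that is used only a bounded number of times therefore needs to withstand only ordinary disturbances. Our controller takes such a way home when its candidate models first disagree about it. At that moment it is still safe to follow, and following it refutes a model.

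We prove three things. First, for a finite family of models with suitable known-model designs and a known local recovery controller, we bound the adaptive risk at every noise level (Theorem~\ref{thm:finite}). Second, we remove the model family and the recovery controller in the small-noise limit. One controller then matches known-model lifetimes for every $C^1$ control-affine plant with a known equilibrium and stabilizable linearization (Theorem~\ref{thm:universal}). This needs a rapidly varying impulse tail, and the comparison is with controllers that tolerate some model error and operate in a \emph{returnable} set. Third, we show that the tail condition is exact among laws with finite mean (Theorem~\ref{thm:tails}). Theorem~\ref{thm:finite} gives a form of the unification of online and episodic updates proposed in the conclusion of \cite{taylor}. To our knowledge, the comparison of lifetimes and its tail criterion are new.

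Several ingredients are borrowed. Monitoring a predicted way home is the idea of backup methods \cite{gurriet}. Learning from safe plans on which the models disagree is central to \cite{prajapat}, the closest earlier work, and disagreement triggers are older \cite{kwik}. Model elimination, optimistic selection and volume halving are standard. Our local recovery step is a switching search as in \cite{martensson,fu}. The lower bounds use the principle that information must arrive before a commitment is made, studied by Saligrama \cite{saligrama}. Rapid variation is Gnedenko's condition for the relative stability of sample maxima \cite{gnedenko}, and near misses are used to estimate accident rates in \cite{tarko}.

Section~\ref{sec:known} reviews known-model safety under random disturbances, and Section~\ref{sec:routes} defines return routes. Section~\ref{sec:main} presents the adaptive controller and the two positive theorems. Section~\ref{sec:cex} examines the hypotheses through counterexamples. Section~\ref{sec:linear} removes the restriction to returnable sets for a class that includes linear plants with convex constraints.

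\section{Safety under Random Disturbances}
\label{sec:known}

This section sets up the known-model benchmark. Let the safe set $S\subset\R^n$ be compact and the input set $U$ be compact and convex. We write $B(x,r)$ for a closed Euclidean ball. Consider the plant
\begin{equation}
\label{eq:plant}
x(t)=x(0)+\int_0^t b(x(s),u(s))\,ds+\eps D(t),\qquad
D(t)=\Sigma W(t)+\sum_{1\le k\le t}R_kV_k .
\end{equation}
The drift $b$ is bounded and Lipschitz, $W$ is a standard Brownian motion, and $\Sigma$ is a constant matrix. The impulse sizes $R_k\ge0$ are i.i.d., the directions $V_k$ are i.i.d.\ unit vectors, and all these sources are independent. Either part of $D$ may vanish. Let $(\F_t)$ be the augmented filtration of $D$, and put $Q(z)=\PP(R_1>z)$.

\begin{definition}[\textit{Rapid Tail}]
The tail $Q$ is \emph{rapid} if $Q(\lambda z)/Q(z)\to0$ as $z\to\infty$ for every $\lambda>1$, where $0/0=0$.
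\end{definition}

Bounded, Gaussian, exponential, Weibull and lognormal tails are rapid. Power-law tails are not.

A \emph{controller} observes the state and has unrestricted memory. Its decision times are stopping times of the observed path, finite in number on bounded intervals. At each of them it selects, as a Borel function of the past, a $U$-valued feedback law that is Borel in time and Lipschitz in the state. This class contains all Lipschitz feedbacks and all sampled-data strategies, and its closed loops have unique solutions.

To account for conservatism, we fix a continuous cost $c(x,u)\in[0,1]$ and a budget $J\in[0,1]$ for its time average. For example, $c$ may measure the deviation from a desired controller. Taking $J=1$ leaves safety as the only objective.

\begin{definition}[\textit{Design}]
\label{def:design}
Fix a closed \emph{home set} $H$ and constants $\eta,q\in(0,1]$ and $C>0$. Let $K$ be open, with $H\subset K\subset S$. A controller is a \emph{design for $b$ on $K$ with lifetime} $T\in(0,\infty]$ if the following holds. For every starting time $t_0$, every $x(t_0)\in H$, and every progressively measurable error $d$ with $|d|\le\eta$ added to the drift, with probability at least $q$,
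\begin{equation}
\label{eq:design}
x(t)\in K\quad\text{and}\quad\int_{t_0}^t c(x,u)\,ds<J(t-t_0)+C
\end{equation}
for all finite $t\in[t_0,t_0+T]$.
\end{definition}

A design need not come from a CBF, but CBFs provide examples through the classical supermartingale estimate \cite{kushner}.

\begin{proposition}
\label{prop:cbf}
Suppose that there are no impulses, $J=1$ and $q=1/2$. Let $h\in C^2$ satisfy $K=\{h>0\}\subset S$ and $h\ge\bar h>0$ on $H$. Let $k$ be a Lipschitz feedback such that
\[
\nabla h\cdot b(x,k(x))\ge\tfrac12|\Sigma^\top\nabla h|^2+\eta|\nabla h|+\eta
\qquad\text{wherever }0\le h\le\bar h .
\]
Then $k$ is a design with lifetime at least a constant times $\eps^2e^{\bar h/\eps^2}$ for small $\eps>0$, and with infinite lifetime for $\eps=0$.
\end{proposition}

\begin{proof}
The It\^o drift of $\psi=e^{-h/\eps^2}$ is
\[
\psi\left(\eps^{-2}\bigl(\tfrac12|\Sigma^\top\nabla h|^2-\nabla h\cdot(b+d)\bigr)-\tfrac12\operatorname{tr}(\Sigma^\top\nabla^2h\,\Sigma)\right).
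\]
For small $\eps$ it is nonpositive where $0<h\le\bar h$. Elsewhere in $K$ it is at most $A\eps^{-2}e^{-\bar h/\eps^2}$ for a constant $A$. Since $\psi=1$ on $\partial K$, the probability of an exit within time $t$ is at most $(1+At\eps^{-2})e^{-\bar h/\eps^2}$. For $\eps=0$, $h$ increases whenever $0\le h\le\bar h$.
\end{proof}

\section{Return Routes}
\label{sec:routes}

An adaptive controller may have to abandon one design and start another, so it needs a way back to $H$. Fix constants $L,M\ge1$ and $r>0$, and a closed set $H^+\supset H$. Call a drift \emph{$L$-regular} if it is bounded by $L$ and is $L$-Lipschitz in each of $x$ and $u$.

\begin{definition}[\textit{Return Routes}]
\label{def:routes}
Consider Borel inputs $v^x:[0,M]\to U$ and durations $m(x)\in[0,M]$, indexed by $x\in\R^n$, with $m=0$ on $H$ and
\[
|m(x)-m(z)|+\int_0^M|v^x-v^z|\,dt\le L|x-z| .
\]
Let $y(t;x)$ solve $\dot y=b(y,v^x(t))$, $y(0)=x$, and be held constant after time $m(x)$. These are \emph{return routes for $b$ on $K$} if, for all $x\in K$ and $t\in[0,M]$,
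\begin{equation}
\label{eq:routes}
B(y(t;x),2r)\subset S,\qquad B(y(M;x),2r)\subset H^+ .
\end{equation}
\end{definition}

If the same inputs and durations are applied to any $L$-regular drift, Gronwall's inequality gives
\begin{equation}
\label{eq:modulus}
|y(t;x)-y(t;z)|\le\bigl((1+L^2)e^{LM}+L^2\bigr)|x-z|\le3L^2e^{LM}|x-z| .
\end{equation}
When home is an equilibrium at the origin, we use a version without prescribed constants.

\begin{definition}[\textit{Returnable Set}]
\label{def:returnable}
A set $K$ is \emph{returnable} for $b$ if there are a constant $A\ge1$ and Borel inputs $v^x:[0,\infty)\to U$, $x\in\R^n$, with $v^0=0$ and
\[
\int_0^t|v^x-v^z|\,ds\le Ae^{At}|x-z|,
\]
whose undisturbed trajectories satisfy $B(y(t;x),1/A)\subset S$ and $|y(t;x)|\le Ae^{-t/A}|x|$ for all $x\in K$ and $t\ge0$.
\end{definition}

\begin{remark}
\label{rem:feedback}
Let $k$ be a Lipschitz feedback with $k(0)=0$ that makes the origin locally exponentially stable. Suppose that its undisturbed trajectories from a compact set stay in $\interior S$ and converge to the origin. Then that set is returnable, with $v^x(t)=k(y(t;x))$. The feedback need not be compatible with any barrier function, and no resistance to large disturbances is asked of it.
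\end{remark}

\section{Adaptive Safety from Near Misses}
\label{sec:main}

We first treat a finite family of models $b_\theta$, $\theta\in\Theta$. The family is \emph{linearly parameterized} if $b_\theta(x,u)=f(x)+F(x)\theta+g(x)u$ with $\Theta\subset B(0,\bar\theta)\subset\R^p$, $\bar\theta>0$ and $\|F\|\le L$. Otherwise put $p=1$. Define
\begin{equation}
\label{eq:constants}
\rho=\frac{re^{-LM}}{6L^2},\qquad
\tau=\min\Bigl\{\rho,\frac{\eta}{16L^2}\Bigr\},\qquad
\mu=\frac{\eta\tau}{8},
\end{equation}
and fix $0<\nu\le\mu/(16p)$. A time interval is \emph{quiet} if $\eps|D(t)-D(s)|\le\nu$ for all $s,t$ in it. We assume:
\begin{description}
\item[(A1)] Each $b_\theta$ is $L$-regular, and the true drift satisfies $|b-b_\sth|\le\nu/(2M)$ for some unknown $\sth\in\Theta$.
\item[(A2)] Each $b_\theta$ has a design with lifetime $T_\theta$ and return routes, both on a set $K_\theta$.
\item[(A3)] A recovery controller is known. It is started in $H^+$ and run until the state is in $H$ or time $M$ has elapsed. If this period is quiet, the true state stays in $S$ and ends in $H$.
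\end{description}
No relation between the designs of different models is assumed.

The adaptive controller works in epochs. Epoch $j$ starts at time $t_j$ with a set $\Theta_j$ of surviving models, where $t_1=0$ and $\Theta_1=\Theta$. It selects $\hth\in\Theta_j$ with the largest lifetime. Let $y_\theta(t;x)$ be the trajectory that model $\theta$ predicts for the route of $\hth$ from $x$. Define two measures of disagreement and an open set:
\begin{gather*}
w_j(x)=\max_{\theta\in\Theta_j,\ t\le M}|y_\theta(t;x)-y_\hth(t;x)|,\qquad
\omega_j(x)=\max_{\theta\in\Theta_j,\ u\in U}|b_\theta(x,u)-b_\hth(x,u)|,\\
G_j=\{x\in K_\hth:\ w_j(x)<r,\ \omega_j(x)<\eta/2\}.
\end{gather*}
Both functions are continuous, and $w_j=0$ on $H$. The epoch has three steps.

\smallskip
\noindent\textbf{Operate.} Run the design of $\hth$. Stop at the first time $\sigma_j\ge t_j$ at which $x\notin G_j$, or the cost inequality in \eqref{eq:design} fails, or time $T_\hth$ has elapsed.

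\smallskip
\noindent\textbf{Retreat.} Let $\bar x=x(\sigma_j)$. For time $\tau$, apply a Borel choice of an input attaining $\omega_j(\bar x)$; we call this the probe. Next apply the route input $v^{\bar x}$ of $\hth$ for time $m(\bar x)$. Then run the recovery controller. It stops at time $t_{j+1}\le\sigma_j+3M$.

\smallskip
\noindent\textbf{Update.} Over the probe and the route, form the residuals
\[
e_\theta(t)=x(t)-\bar x-\int_{\sigma_j}^tb_\theta(x,u)\,ds .
\]
With $\|\cdot\|$ the supremum norm on that interval, put $\Theta_{j+1}=\{\theta\in\Theta_j:\|e_\theta\|\le2\nu\}$.

\smallskip
If a step cannot be carried out, or the retreat does not end in $H$, any fixed input is applied from then on. To state the guarantee, let $N=p\log_2(1+\bar\theta LM/\nu)$ for a linearly parameterized family and $N=|\Theta|$ otherwise. With $\lambda_0=1+\rho/\diam S$, put
\begin{equation}
\label{eq:delta}
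\kappa=\sup_{z\ge\rho/\eps}\frac{Q(z)}{Q(z/\lambda_0)},\qquad
\delta=\kappa+4M\,Q\Bigl(\frac{\nu}{8M\eps}\Bigr)+2n\exp\Bigl(-\frac{\nu^2}{96nM\|\Sigma\|^2\eps^2}\Bigr).
\end{equation}
The last term is zero if $\Sigma=0$, and $\delta=0$ if $\eps=0$. If $Q$ is rapid, then $\delta\to0$ as $\eps\to0$.

\begin{theorem}
\label{thm:finite}
Assume (A1)--(A3) and $x(0)\in H$. Fix $t>0$ and put $\bar Z=(N+1+t/T_\sth)/q$. There is a random variable $Z\ge0$ with $\E Z\le\bar Z$ such that, with probability at least $1-\delta\bar Z$,
\[
x(s)\in S\quad\text{and}\quad\int_0^sc(x,u)\le Js+(C+3M)Z\qquad\text{for all }s\le t .
\]
\end{theorem}

The horizon enters only through $t/T_\sth$. Thus $\delta$, which bounds the risk of one retreat, may be far larger than the risk per unit time $1/T_\sth$ that is being matched. The proof has three parts: a retreat that starts near $G_j$ is safe, few retreats are caused by disagreement, and retreats usually do start near $G_j$.

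Call epoch $j$ \emph{clean} if $\sigma_j=\infty$, or if $\dist(\bar x,G_j\cup H)\le\rho$ and $[\sigma_j,t_{j+1}]$ is quiet. Call it \emph{informative} if $\sigma_j<\infty$ and either $w_j(\bar x)\ge r$ or $\omega_j(\bar x)\ge\eta/2$.

\begin{lemma}
\label{lem:retreat}
Suppose that $\sth\in\Theta_j$, epoch $j$ is clean, and $\sigma_j<\infty$. Then the retreat stays in $S$ and ends in $H$, and $\|e_\sth\|\le2\nu$. If the epoch is informative, then $\|e_\theta\|\ge\mu$ for some $\theta\in\Theta_j$.
\end{lemma}

\begin{proof}
The probe and the route last at most $2M$, so (A1) and quietness give $\|e_\sth\|\le2\nu\le L\tau$. During the probe we therefore have $|x(t)-\bar x|\le2L\tau$. For every $\theta$ and $0\le s\le m(\bar x)$, Gronwall's inequality gives
\begin{equation}
\label{eq:track}
|x(\sigma_j+\tau+s)-y_\theta(s;\bar x)|\le(L\tau+\|e_\theta\|)e^{LM}.
\end{equation}
For $\theta=\sth$ the right side is at most $r/3$.

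Choose $z\in\overline{G_j}\cup H$ with $|\bar x-z|\le\rho$. By continuity, $w_j(z)\le r$ and \eqref{eq:routes} holds for $y_\hth(\cdot\,;z)$. By \eqref{eq:modulus}, $|y_\sth(s;\bar x)-y_\sth(s;z)|\le r/2$. Hence
\[
|x(\sigma_j+\tau+s)-y_\hth(s;z)|\le r/3+r/2+r<2r .
\]
During the probe, $|x(t)-z|\le\rho+2L\tau<2r$. The state thus stays in $S$ and finishes the route in $H^+$, where (A3) applies.

Suppose $w_j(\bar x)\ge r$. Then two predictions are at least $r$ apart at some $s\le m(\bar x)$, and one of them is at least $r/2$ from the state. For that model, \eqref{eq:track} gives $\|e_\theta\|\ge re^{-LM}/2-L\tau\ge2\tau\ge\mu$.

Suppose instead $\omega_j(\bar x)\ge\eta/2$, with the maximum attained by $\theta$ at the probing input. During the probe, $b_\theta-b_\hth$ changes by at most $4L^2\tau\le\eta/4$. At its end, $|e_\theta-e_\hth|\ge\eta\tau/4=2\mu$. One of these two residuals has norm at least $\mu$.
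\end{proof}

\begin{lemma}
\label{lem:count}
If epochs $1,\dots,j_0$ are clean, then at most $N$ of them are informative.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:retreat}, $\sth$ survives these epochs and each informative one removes a model. This proves the bound $|\Theta|$.

For a linearly parameterized family, define the seminorm $|\xi|_i=\max_t|\int_{\sigma_i}^tF(x)\xi\,ds|$ over the probe and route of epoch $i$. It satisfies $|\xi|_i\le2LM|\xi|$ and $|\theta-\sth|_i=\|e_\theta-e_\sth\|$. The symmetric convex body
\[
P_j=\{\xi\in\R^p:\ |\xi|\le2\bar\theta,\ \ |\xi|_i\le4\nu\text{ for }i<j\}
\]
contains $\Theta_j-\sth$ and the ball of radius $\min\{2\bar\theta,2\nu/(LM)\}$.

If epoch $j$ is informative, some $\xi\in P_j$ has $|\xi|_j\ge\mu-2\nu\ge14p\nu$. Choose a linear functional $\phi$ with $|\phi|\le|\cdot|_j$ and $\phi(\xi)\ge14p\nu$. Let $a(s)$ be the volume of the section $P_j\cap\{\phi=s\}$, normalized so that $\int a=\operatorname{vol}P_j$. Brunn's theorem says that the central one is the largest among parallel sections of a symmetric convex body. Thus $\operatorname{vol}P_{j+1}\le8\nu a(0)$. The two cones over the central section with vertices $\pm\xi$ give $\operatorname{vol}P_j\ge2a(0)\phi(\xi)/p\ge28\nu a(0)$. Each informative epoch therefore at least halves the volume. Comparing $P_1$ with the inscribed ball gives the bound.
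\end{proof}

\begin{lemma}
\label{lem:near}
Conditionally on $\F_{t_j}$, an epoch that starts in $H$ is clean with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
If $\sigma_j=t_j$, then $\bar x\in H$. If $\sigma_j>t_j$ is finite and not an integer, then $\bar x\in\overline{G_j}$. So the distance condition can fail only at an impulse.

Fix an integer $k$. On the event $\{t_j<k\le\sigma_j\}\in\F_{k-}$ we have $x(k-)\in\overline{G_j}$. Condition on $\F_{k-}$ and $V_k$, and let
\[
a=\min\{s\ge0:\ \dist(x(k-)+sV_k,G_j)\ge\rho\}.
\]
Then $\rho\le a\le\diam S+\rho$, so $a-\rho\le a/\lambda_0$ and
\begin{equation}
\label{eq:ratio}
Q(a/\eps)\le\kappa\,Q((a-\rho)/\eps).
\end{equation}
Let $\alpha$ be the conditional probability that $\dist(x(k),G_j)>\rho$, and $\beta$ the conditional probability that $x(k)\notin G_j$. The first event requires $\eps R_k>a$, so $\alpha\le Q(a/\eps)$. The disjoint event $a-\rho<\eps R_k\le a$ also places $x(k)$ outside $G_j$. Using \eqref{eq:ratio} and $\kappa\le1$,
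\[
\kappa\beta\ge\kappa\bigl(\alpha+Q((a-\rho)/\eps)-Q(a/\eps)\bigr)\ge\kappa\alpha+(1-\kappa)Q(a/\eps)\ge\alpha .
\]
The events $\{t_j<k\le\sigma_j,\ x(k)\notin G_j\}$ are disjoint, since each forces $\sigma_j=k$. Summing $\alpha\le\kappa\beta$ over $k$ shows that the distance condition fails with probability at most $\kappa$, however long the epoch lasts.

The disturbance after the stopping time $\sigma_j$ is fresh. There are at most $4M$ impulses in $(\sigma_j,\sigma_j+3M]$. The retreat is quiet if each has $\eps R_k\le\nu/(8M)$ and if $\eps|\Sigma(W(t)-W(\sigma_j))|\le\nu/4$ throughout. A union bound and the Gaussian maximal inequality in each coordinate give the other two terms in \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $E_j\in\F_{t_j}$ be the event that $t_j\le t$ and all earlier epochs are clean. Put $Z=\sum_j\mathbf 1_{E_j}$. This is finite because each epoch lasts at least $\tau$. On $E_j$, Lemma~\ref{lem:retreat} gives $x(t_j)\in H$ and $\sth\in\Theta_j$, hence $T_\hth\ge T_\sth$.

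Call an epoch \emph{productive} if it is informative or $\sigma_j=t_j+T_\hth$, the value $\infty$ being allowed. We claim that, on $E_j$, this has conditional probability at least $q$. On $[t_j,\sigma_j)$ the state lies in $G_j$, so the error $d=(b-b_\hth)(x,u)$ satisfies $|d|\le\nu/(2M)+\eta/2\le\eta$. Extend $d$ by zero, and consider an auxiliary system that runs the design of $\hth$ without interruption, with drift $b_\hth+d$ and the same disturbance. Its state agrees with the true state on $[t_j,\sigma_j]$. By Definition~\ref{def:design} and the strong Markov property of $(t,D(t))$, it satisfies \eqref{eq:design} with conditional probability at least $q$. On that event, operation can stop early only because of $w_j$ or $\omega_j$. This proves the claim.

Every epoch counted by $Z$, except possibly the last, is clean and ends by time $t$. At most $N$ of these are informative, and at most $t/T_\sth$ run for a full lifetime. Therefore
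\[
q\,\E Z\le\sum_j\PP(E_j\text{ and epoch }j\text{ is productive})\le N+1+t/T_\sth .
\]
By Lemma~\ref{lem:near}, all counted epochs are clean with probability at least $1-\delta\,\E Z$. In that case they cover $[0,t]$, and the state stays in $S$. Each operating step exceeds its cost budget by at most $C$, and each retreat costs at most $3M$.
\end{proof}

\begin{remark}
A continuum of parameters is handled by a finite net, and for a linearly parameterized family $N$ does not depend on how fine the net is. If $\eps=0$ and $T_\sth=\infty$, every epoch is productive. The plant is then safe for all time, with at most $p\log_2(1+\bar\theta LM/\nu)$ retreats. Thus, under (A1)--(A3), ordinary known-parameter CBFs as in Proposition~\ref{prop:cbf} give adaptive safety with unmatched parameters and bounded inputs. Neither the modified dynamics nor the gain condition of \cite{taylor} is needed.
\end{remark}

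We now remove the model family and the recovery controller. From here on, let $0\in\interior S$ and $0\in\interior U$. Call $b=f+gu$ \emph{admissible} if $f,g\in C^1$, $f(0)=0$, and the pair $(\frac{\partial f}{\partial x}(0),g(0))$ is stabilizable. We compose such drifts with the projection onto a fixed ball containing $S$. This makes them bounded and Lipschitz, and changes nothing before the first violation.

Let $T_\eta(b,K,\eps)$ be the supremum of the lifetimes of all designs for $b$ on $K$ with drift error $\eta$, home $B(0,\eta)$, $q=\eta$ and $C=1/\eta$. It is zero if there is no such design. Decreasing $\eta$ admits more competitors.

\begin{theorem}
\label{thm:universal}
Let $Q$ be rapid. Fix any finite horizon $\bar T(\eps)>0$ and any allowance $\bar C(\eps)$ that tends to infinity as $\eps\to0$. There are controllers $\pi_\eps$, depending only on $S,U,c,J,\bar T,\bar C$ and the law of $D$, with the following property. For every admissible $b$, every open returnable $K$, every $\eta\in(0,1]$ and every $a>0$, the closed loop started at $x(0)=0$ satisfies
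\[
\lim_{\eps\to0}\PP\Bigl(x(t)\in S\text{ and }\int_0^tc\le Jt+\bar C(\eps)\ \text{ for all }t\le a\min\{T_\eta(b,K,\eps),\bar T(\eps)\}\Bigr)=1 .
\]
\end{theorem}

The horizon may grow arbitrarily fast and the allowance arbitrarily slowly. We apply Theorem~\ref{thm:finite} to a net of all Lipschitz drifts, refined slowly as $\eps\to0$. The home set shrinks at the same time, so that a blind local search can serve for recovery.

\begin{proof}
\emph{Models.} For an integer $\ell\ge2$, use the constants
\[
H=B(0,\ell^{-2}),\quad H^+=B(0,\ell^{-1}),\quad r=\tfrac1{4\ell},\quad M=C=\ell,\quad L=e^{\ell^2},
\]
with drift error and success probability both equal to $1/\ell$, and with $\nu=\mu/16\le\ell^{-3}$. By the Arzel\`a--Ascoli theorem, the $L$-regular drifts that factor through the projection can be split into finitely many cells of diameter at most $\nu/(2M)$ in the supremum norm. Their number $N_\ell$ does not depend on $\eps$.

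Given $\eps$, consider in each cell all drifts equipped with a set, return routes, and a design of lifetime at most $\bar T(\eps)$. If there are any, select one whose lifetime is at least half the supremum in that cell. The selected models form $\Theta$ and satisfy (A2).

Fix $b,K,\eta,a$. The lower bounds on $\ell$ below depend on these, but not on $\eps$. Write $T=\min\{T_\eta(b,K,\eps),\bar T(\eps)\}$; we may assume $T>0$. For large $\ell$, the drift $b$ is $L$-regular, and the designs defining $T_\eta$ remain designs for the new constants. Take the inputs of Definition~\ref{def:returnable}, with durations
\[
m(x)=\ell\min\{1,\max\{0,\ell^2|x|-1\}\}.
\]
Their joint Lipschitz constant is at most $\ell^3+Ae^{A\ell}\le L$. A route from $x\in K$ ends within $Ae^{-\ell/A}\diam S$ of the origin if $|x|\ge2\ell^{-2}$, and within $2A\ell^{-2}$ otherwise. For large $\ell$ both bounds are at most $1/(2\ell)$, and $2r\le1/A$, so \eqref{eq:routes} holds. The cell of $b$ therefore supplies a model $\sth$ satisfying (A1), with $T_\sth\ge T/2$.

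\emph{Recovery.} Enumerate the pairs $(\Lambda_i,n_i)$ of a rational gain matrix and a positive integer. A trial with index $i$ applies the projection of $\Lambda_ix$ onto $U$ for time $n_i$. Start with $i=1$. Repeat the trial if it has at least halved $|x|$, and otherwise increase $i$ by one.

By stabilizability and linearization, there are $i_*$ and $a_0>0$ such that an undisturbed trial with index $i_*$ maps every $x_0\in B(0,a_0)$ into $B(0,|x_0|/4)$. By Gronwall's inequality, there is $A_1\ge1$ with the following property. During a quiet trial from $x_0$ with $i\le i_*$, the state is within $A_1\nu$ of the undisturbed trajectory, whose norm is at most $A_1|x_0|$. For large $\ell$ we have $A_1\nu\le|x_0|/4$ whenever $x_0\notin H$.

Take $\ell$ so large that the ball of radius $(2A_1)^{i_*}/\ell$ lies in $S\cap B(0,a_0)$. By induction over the trials, a quiet recovery stays in this ball and its index never passes $i_*$. Before $H$ is reached, there are fewer than $i_*$ unsuccessful trials and at most $\log_2((2A_1)^{i_*}\ell)$ successful ones. This takes time $O(\log\ell)$, which is less than $M$ for large $\ell$. So (A3) holds.

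\emph{Choice of $\ell$.} Put $Z_\ell=\ell(N_\ell+\ell)$, and let $\delta_\ell(\eps)$ be given by \eqref{eq:delta}. For each $\ell$, $\delta_\ell(\eps)\to0$. We may therefore let $\ell(\eps)\to\infty$ so slowly that $\delta_\ell(\eps)Z_\ell\to0$ and $4\ell^2Z_\ell\le\bar C(\eps)$ for small $\eps$. This choice does not involve $b$, and it defines $\pi_\eps$.

For $t=aT$ and large $\ell$, Theorem~\ref{thm:finite} applies with $\bar Z\le\ell(N_\ell+1+2a)\le Z_\ell$. Markov's inequality gives $\PP(Z>\ell Z_\ell)\le1/\ell$. Since $C+3M=4\ell$, the asserted event has probability at least $1-\delta_\ell(\eps)Z_\ell-1/\ell$.
\end{proof}

\begin{remark}
Take Brownian noise alone, $J=1$ and $\bar T=e^{1/\eps^3}$. Suppose that the true plant has a CBF as in Proposition~\ref{prop:cbf}, with $h\ge\bar h$ near the origin and $\{h>0\}$ returnable. Then $\pi_\eps$ survives for time $\eps^2e^{\bar h/\eps^2}$ with probability tending to one. This holds for every such $h$, although $\pi_\eps$ is given none of them.
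\end{remark}

\section{Analysis of the Formulation}
\label{sec:cex}

We now show that the tail condition is exact, and that the continuous dependence of the routes on the state cannot be dropped. Each example consists of two planar plants that are mirror images. They fit the form $f+F\theta+gu$ with $F(0)=0$ and two values of $\theta$.

Throughout, $\Sigma=0$, $V_k=(1,0)$ and $J=1$. Designs have $\eta=1/10$ and $H=B(0,1/10)$. Let $\sat$ be the projection onto $[-1,1]$, and let $\chi_{[a,b]}$ be a smooth nondecreasing function equal to $0$ on $(-\infty,a]$ and to $1$ on $[b,\infty)$. For $\bar s>1$ put
\[
K_+=\Bigl((-\tfrac12,\tfrac12)\times(-\tfrac72,\tfrac12)\Bigr)\cup\Bigl((-\tfrac12,\bar s)\times(-\tfrac72,-\tfrac52)\Bigr),
\]
and let $K_-$ be its reflection in the $x_1$-axis.

\begin{theorem}
\label{thm:tails}
Suppose that $\E R_1<\infty$ and $Q$ is not rapid. Then there is $\gamma>0$ with the following property. For every $q<1$ there are a rectangle $S$, admissible plants $b_\pm$ with returnable sets $K_\pm$, noise levels $\eps_i\to0$ and finite times $T_i$ such that, at noise level $\eps_i$:
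\begin{enumerate}
\item each $b_\pm$ has a design on $K_\pm$ with lifetime $T_i$ and success probability at least $q$;
\item every controller, started at the origin, leaves $S$ by time $T_i$ with probability at least $\gamma/4$ for one of the two plants.
\end{enumerate}
Consequently, among impulse laws with finite mean, the conclusion of Theorem~\ref{thm:universal} holds for all problem data if and only if $Q$ is rapid.
\end{theorem}

The known-model risk is arbitrarily small here, so the failure is caused by ignorance of the model. In the example, a strong crosswind appears when $x_1$ is large, and only one side offers shelter.

\begin{proof}
There are $\lambda>1$, $\gamma\in(0,1/\lambda]$ and $z_i\to\infty$ with $Q(\lambda z_i)\ge\gamma Q(z_i)>0$. Since $zQ(z)\to0$, the sequence $\lambda^jQ(\lambda^jz_i)$, $j\ge0$, attains its maximum at some index $j_i$. If $j_i\ge1$, replace $z_i$ by $\lambda^{j_i-1}z_i$. In either case, maximality gives
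\begin{equation}
\label{eq:tail}
Q(\lambda z_i)\ge\gamma Q(z_i)>0,\qquad Q(\lambda^jz_i)\le\lambda^{1-j}Q(z_i)\quad\text{for all }j\ge0 .
\end{equation}
Put $\eps_i=1/z_i$ and $T_i=\lceil1/Q(z_i)\rceil+1$. Choose $1<s_1<s_2<\lambda$, and $\alpha\ge1$ with $(1-e^{-\alpha})^{-1}\le s_1$. Put $t_*=\min\{1,\alpha^{-1}\log(\lambda/s_2)\}$ and $\Gamma=1+5/t_*$. The two drifts are
\begin{equation}
\label{eq:wind}
\dot x_1=-\alpha x_1,\qquad
\dot x_2=u\pm\Gamma\chi_{[s_1,s_2]}(x_1)\,\chi_{[-2,-1]}(\pm x_2),\qquad|u|\le1 .
\end{equation}
Choose $j\ge1$ with $3\lambda^{1-j}<1-q$. Put $\bar s=s_1\lambda^j+1$ and $S=[-1,\bar s+1]\times[-4,4]$.

Both plants are admissible. Under $u=-(1-\chi_{[1/2,1]}(x_1))\sat(x_2)$, an undisturbed trajectory from $\overline{K_\pm}$ keeps $x_2$ fixed while $x_1\ge1$. It never meets the wind and converges exponentially to the origin. By Remark~\ref{rem:feedback}, $K_\pm$ is returnable.

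For $b_+$ use the design $u=-\sat(x_2+3)$. With probability tending to one, the scaled impulses in the first four time units total less than $1/4$. The state then stays in $K_+$ during that period and enters the strip $|x_2+3|<1/2$, which it never leaves. If every impulse has $\eps_iR_k\le\lambda^j$, then $-1/10\le x_1\le s_1\lambda^j+1/10$. By \eqref{eq:tail}, the design fails with probability at most
\[
o(1)+T_iQ(\lambda^jz_i)\le o(1)+3\lambda^{1-j}.
\]
The plant $b_-$ is symmetric. This proves the first claim after finitely many $i$ are discarded.

Now drive both plants with the same controller and the same impulses. Let $k$ be the first index with $\eps_iR_k>1$. By \eqref{eq:tail}, the event that $k\le T_i-1$ and $\eps_iR_k>\lambda$ has probability at least $(1-e^{-1})\gamma\ge\gamma/2$. Before time $k$ we have $0\le x_1\le s_1$, so the two trajectories coincide up to time $k$. On the stated event, $x_1\ge s_2$ throughout $[k,k+t_*]$. If $x_2(k)\ge0$, then under $b_+$ we have $\dot x_2\ge\Gamma-1$ there, so $x_2(k+t_*)\ge5$. If $x_2(k)\le0$, the same argument applies to $b_-$. The two failure probabilities thus sum to at least $\gamma/2$.

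Taking $q\ge1/10$ and $\bar T(\eps_i)\ge T_i$ contradicts the conclusion of Theorem~\ref{thm:universal} for one of the plants.
\end{proof}

\begin{remark}
Started from the origin without disturbances, the plants \eqref{eq:wind} produce the same data under every input. No planned experiment distinguishes them, so the information must come from near misses. Randomness is essential as well. A single impulse of size $\lambda$, applied by an adversary after time $4$, defeats every controller on one of the plants. The known-model designs survive any sequence of later impulses of size up to $\lambda^j$, where $j$ can be made arbitrarily large by lengthening $S$.
\end{remark}

\begin{proposition}
\label{prop:continuity}
Let $Q(z)=e^{-z}$. There are a rectangle $S$ and admissible plants $b_\pm$ with the following properties. Every point of $\overline{K_\pm}$ can be steered exponentially to the origin within $\interior S$. Each plant has a design on $K_\pm$ with lifetime $e^{4/\eps}$ and success probability tending to one. Yet every controller, started at the origin, leaves $S$ by that time with probability at least $1/2-o(1)$ for one of the plants.
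\end{proposition}

\begin{proof}
Let $\bar s=18$, $S=[-1,20]\times[-6,6]$ and $U=[-1,1]^2$. Let $\varrho$ be smooth and odd, with values in $[0,1]$ on $[0,\infty)$, with $\varrho(4)=1$, and vanishing unless $7/2<|x_2|<5$. Define $b_+$ by
\begin{align*}
\dot x_1&=u_1-x_1+9\chi_{[1/2,1]}(x_1)\,\chi_{[-5,-4]}(x_2),\\
\dot x_2&=u_2-2(1-\chi_{[2,3]}(x_1))\varrho(x_2)+4\chi_{[2,3]}(x_1)\,\chi_{[-2,-1]}(x_2),
\end{align*}
and obtain $b_-$ by reflecting $x_2$ and $u_2$.

If $x_1\le1/2$, the feedback $u=(0,-\sat(x_2))$ returns $b_+$ to the origin. From any other point of $\overline{K_+}$, apply $u=(1,0)$ until $x_1\ge8$, and then $u=(1,-1)$ until $x_2=-5$. During the second step $x_1\ge1+7/e>3$, so $\dot x_2=-1$. Then apply $u=0$ until $x_1\le1/2$, and finish with the feedback.

With probability tending to one, no impulse within time $e^{4/\eps}$ has $\eps R_k>5$. The design $u=(0,-\sat(x_2+3))$ then works as in the preceding proof, since $x_1\le9.1+5/(1-e^{-1})<18$.

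The plants agree on $\{x_1\le2,\ |x_2|\le4\}$, and the $\varrho$ term keeps $|x_2|\le4$ while $x_1\le2$. Their trajectories therefore coincide up to the first time $\sigma$ with $x_1\ge2$. Since $x_1\ge-1$ always, an impulse with $\eps R_k>3$ forces $\sigma\le k$. Hence $\sigma\le e^{4/\eps}-3$ with probability tending to one. Suppose $x_2(\sigma)\ge0$. Under $b_+$, the state reaches $x_1\ge3$ within time $1/5$, with $x_2\ge-3/5$. From then on $x_1\ge3$ and $\dot x_2\ge3$, so it leaves $S$ by time $\sigma+3$. If $x_2(\sigma)\le0$, the same happens under $b_-$.
\end{proof}

\section{Constrained Linear Plants}
\label{sec:linear}

For some plants the restriction to returnable sets costs nothing. Let $\mathcal V$ be the viability kernel, that is, the set of states from which some undisturbed trajectory stays in $S$ forever. Put $S_\eta=\{x:\dist(x,\R^n\setminus S)>\eta\}$.

\begin{theorem}
\label{thm:linear}
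Let $Q$ be rapid and $b$ admissible, and suppose that every compact subset of $\interior\mathcal V$ is returnable. Then the conclusion of Theorem~\ref{thm:universal} holds with $K=S_\eta$, for the same controllers $\pi_\eps$. The hypothesis on $\mathcal V$ holds whenever $b$ is linear and $S$ is convex.
\end{theorem}

For these plants, the comparison is with all known-model controllers that have some fixed clearance and some fixed tolerance to model error. The reason is that such a controller must avoid the boundary of $\mathcal V$ anyway.

\begin{proof}
Let $L\ge1$ be a Lipschitz constant of $b$. By stabilizability, $0\in\interior\mathcal V$. Choose $\xi>0$ with $(3L+2)\xi\le\eta$, so small that
\[
K=\{x:\dist(x,\R^n\setminus\mathcal V)>\xi\}
\]
contains $B(0,\xi)$. This set is open and returnable. Cover $S\setminus K$ by finitely many balls $B(z_i,2\xi)$ with $z_i\notin\mathcal V$. For a Lipschitz control-affine system with compact convex inputs, the trajectories from a point form a compact set under locally uniform convergence \cite{aubin}. Hence there is $T_1$ such that every undisturbed trajectory from any $z_i$ leaves $S$ within time $T_1$.

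Take a design on $S_\eta$ with lifetime $T>T_1$, an initial state in $B(0,\xi)$ at time $t_0$, and an error $|d|\le\xi$. Let $\sigma$ be the exit time from $K$. If $x(\sigma)\notin S$, the design has failed. Otherwise choose $z_i$ within $2\xi$ of $x(\sigma)$, and let $\zeta$ be the undisturbed trajectory with $\zeta(\sigma)=z_i$ under the applied input. After time $\sigma$, replace the error by
\[
d'(t)=b(\zeta,u)-b(x,u)-(x(\sigma)-z_i)\mathbf 1_{\{t<\sigma+1\}}
\]
until $\eps|D(t)-D(\sigma)|$ first exceeds $\xi$, and by zero afterwards. Until then,
\[
x(t)-\zeta(t)=(x(\sigma)-z_i)\max\{0,1-(t-\sigma)\}+\eps(D(t)-D(\sigma)),
\]
so $|x-\zeta|\le3\xi\le\eta$ and $|d'|\le\eta$. Thus $x$ leaves $S_\eta$ by time $\sigma+T_1$, unless the disturbance increment exceeds $\xi$ first. For small $\eps$, that exception has probability at most $\eta/2$.

The design succeeds against the modified error with probability at least $\eta$. With probability at least $\eta/2\ge\xi$, it therefore succeeds and $\sigma>t_0+T-T_1$. The two errors agree before $\sigma$, so
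\[
T_\xi(b,K,\eps)\ge T_\eta(b,S_\eta,\eps)-T_1 .
\]
For small $\eps$ the left side is also at least a constant $T_2>0$, since the drift and cost are bounded and $B(0,\xi)\subset K$. Hence $T_\eta(b,S_\eta,\eps)\le(1+T_1/T_2)T_\xi(b,K,\eps)$. Theorem~\ref{thm:universal}, with a larger $a$, proves the first claim.

Now let $b=A_0x+B_0u$, let $S$ be convex, and choose $\Lambda$ so that $A_c=A_0+B_0\Lambda$ is Hurwitz. We use a scaling argument familiar in constrained linear control. For $z\in\interior\mathcal V$, choose $\beta_0\in(0,1)$ with $z/\beta_0\in\mathcal V$. Let $(\zeta,\upsilon)$ be a trajectory and input that start from $z/\beta_0$ and stay in $S\times U$. Let $\beta(t)$ decrease linearly from $\beta_0$ to zero and then remain zero. Put
\[
y^z=\beta\zeta+e,\qquad\tilde v^z=\beta\upsilon+\Lambda e,\qquad\dot e=A_ce-\dot\beta\zeta,\quad e(0)=0 .
\]
Then $y^z$ is the trajectory from $z$ under $\tilde v^z$, and it decays exponentially. If $\beta$ decreases slowly enough, $e$ is uniformly small, and the pair stays in a compact subset of $\interior S\times\interior U$. For $z=0$ take the zero pair.

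Adding $(e^{A_ct}(x-z),\Lambda e^{A_ct}(x-z))$ gives such a pair, with uniform bounds, for every $x$ in a small open ball about $z$. For $z\ne0$, take its radius below $|z|/2$. Cover a given compact subset of $\interior\mathcal V$ by finitely many of these balls, including the one about the origin. Combine their inputs using nonnegative Lipschitz weights supported in the balls, whose sum is at most one everywhere and equals one on the compact set. The result lies in $U$, is Lipschitz in $x$ uniformly in time, and vanishes at $x=0$. By linearity and convexity, its trajectories from the compact set keep a uniform distance from $\partial S$ and decay exponentially. Near the origin they equal $e^{A_ct}x$. Definition~\ref{def:returnable} therefore holds.
\end{proof}

\section{Conclusion}

In the small-noise limit with rapid tails, a controller with no model can match the lifetime and average cost of known-model designs that tolerate some model error and operate in a returnable set. For every other impulse law with finite mean, there are plants for which this is impossible.

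The results identify what is achievable and do not provide a practical algorithm. The bound of Theorem~\ref{thm:finite} is useful only when $\eps$ is small compared with $\nu$, which decays exponentially in $LM$. The controller of Theorem~\ref{thm:universal} enumerates models, and its convergence is not uniform over plants. Returnability is sufficient and cannot be weakened to its pointwise version, but we have not found a geometric condition that is both necessary and sufficient.

\end{document}
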